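# An alternated inertial algorithm with non-summable step size increments: thresholds for weak and linear convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Qin [Ann. Math. Sci. Appl. **8** (2023), 321–345] introduced an alternated inertial projection and contraction algorithm for monotone inclusions whose step size may grow from $\zeta_n$ to $\xi_n\zeta_n+\tau_n$. Their theorems require $\xi_n-1$ and $\tau_n$ to be summable, whereas their experiments use $\tau_n=1/(n+1)$. We ask how much growth the unmodified algorithm tolerates. Let $\{\xi_n\}$ and $\{\tau_n\}$ be nonincreasing, and put $Z_1=1$, $Z_{n+1}=\xi_nZ_n+\tau_n$. We prove that weak convergence holds for all solvable problems in their class and all admissible parameters if and only if $\log Z_n=o(\sqrt{\log n})$. When the multi-valued operator is strongly monotone, $R$-linear convergence holds for all problems and all admissible parameters if and only if $\xi_n\to1$ and $\tau_n\to0$. In particular, the choice made in the experiments is safe. Interchanging its two increments can produce unbounded iterates on a smooth convex problem in $\mathbb R^3$.

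**AMS 2000 subject classifications:** Primary 47J20, 47H05; secondary 90C25.

**Keywords and phrases:** Inclusion problems, alternated inertia, projection and contraction method, self-adaptive step size, counterexamples.

## 1. Introduction

Convex programs, saddle point problems and variational inequalities can often be written in the form

$$\text{find } x^*\in\mathcal H\text{ such that }0\in(A+B)x^*. \tag{1}$$

Here $\mathcal H$ is a real Hilbert space, $A:\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous, and $B:\mathcal H\to2^{\mathcal H}$ is maximally monotone. We write $\Omega$ for the set of solutions.

The forward-backward step $p_n=(I+\zeta_nB)^{-1}(I-\zeta_nA)s_n$ does not by itself solve (1). Tseng [2] corrected it with a second forward step. The projection and contraction (PC) method of He [3] corrects it with a projection onto a separating hyperplane; see also [4, 5]. Tan and Qin [1] combined the PC method with the alternated inertia of Mu and Peng [6]. To avoid both a line search and knowledge of the Lipschitz constant, they used the rule

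$$\zeta_{n+1}=\min\left\{\frac{\psi\|s_n-p_n\|}{\|As_n-Ap_n\|},\ \xi_n\zeta_n+\tau_n\right\}, \tag{2}$$

where the quotient is read as $+\infty$ if $As_n=Ap_n$.

Rules of this kind are usually analyzed with summable increments, as in Liu and Yang [7], Thong et al. [8], Tan and Qin [1], and Chu et al. [9]. Summability makes $\{\zeta_n\}$ converge, so that only finitely many steps are too long. Faster growth is known to be possible for other algorithms, such as those of Malitsky [10] and Ou et al. [11], whose rules preserve a Lyapunov inequality at every step. Shen and Kılınç-Karzan [12] study non-monotone step sizes for the extragradient method. These results do not cover (2) in the PC method, where a step that is too long is carried out anyway and can move away from $\Omega$.

The experiments in [1, Section 4] use

$$\xi_n=1+\frac1{(n+1)^2},\qquad \tau_n=\frac1{n+1}, \tag{3}$$

which violates the summability assumption of that paper. This suggests a question: *does the algorithm that was actually run always converge, and how fast may its step size grow?*

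We answer it in terms of

$$Z_1:=1,\qquad Z_{n+1}:=\xi_nZ_n+\tau_n,\qquad \Lambda:=\limsup_{n\to\infty}\frac{(\log Z_n)^2}{\log n}\in[0,\infty]. \tag{4}$$

The assumption of [1] says that $\{Z_n\}$ is bounded. For nonincreasing $\{\xi_n\}$ and $\{\tau_n\}$, we show that the weak convergence theorem of [1] remains valid for every $\psi\in(0,1)$ exactly when $\Lambda=0$. Its linear convergence theorem remains valid for every $\psi\in(0,1)$ exactly when $\xi_n\to1$ and $\tau_n\to0$. To our knowledge, neither characterization was known.

The scale $\sqrt{\log n}$ comes from a competition between two effects. A long run of safe steps makes the residual polynomially small in $n$. A step size of order $Z_n$, however, may need about $\log Z_n$ iterations to become safe, and each of them can multiply the residual by a power of $Z_n$.

Section 2 collects known facts. Section 3 proves weak and linear convergence. Section 4 constructs the counterexamples and deduces the two characterizations, and Section 5 concludes.

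## 2. Preliminaries

We use the terminology of [13] and write $t^+=\max\{t,0\}$. A sequence $\{u_n\}$ converges $R$-linearly to $p$ if $\limsup_n\|u_n-p\|^{1/n}<1$.

**Lemma 2.1** ([13]). *For $A$ and $B$ as in (1), the sum $A+B$ is maximally monotone. Its resolvents are therefore defined everywhere, and its graph is sequentially closed in the weak $\times$ strong topology. If $B$ is also $\sigma$-strongly monotone, then $\Omega$ is a singleton and $(I+\zeta B)^{-1}$ is $(1+\zeta\sigma)^{-1}$-Lipschitz continuous for $\zeta>0$.*

**Lemma 2.2** ([14]). *Let $\emptyset\ne C\subset\mathcal H$. If $\{\|s_n-p\|\}$ converges for each $p\in C$ and all weak sequential cluster points of $\{s_n\}$ lie in $C$, then $\{s_n\}$ has a weak limit in $C$.*

**Lemma 2.3** ([15]). *A nonexpansive map from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

## 3. Main results

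We use the following conditions.

- **(C1)** $\Omega\neq\emptyset$.
- **(C2)** $A$ is monotone and $L$-Lipschitz continuous, and $B$ is maximally monotone.
- **(C3)** $\zeta_1>0$, $\chi\in(0,1]$, $\psi\in(0,1)$, $\alpha\in(0,2)$, $\nu\in[0,\frac2{\alpha\chi}-1)$, $\xi_n\ge1$ and $\tau_n\ge0$.
- **(C4)** $\{\xi_n\}$ and $\{\tau_n\}$ are nonincreasing.

The first three are the conditions of [1] with summability deleted.

> **Algorithm 3.1** (Tan and Qin [1]). Choose $u_0,u_1\in\mathcal H$. For $n=1,2,\dots$:
>
> *Step 1.* Put $s_n=u_n$ if $n$ is even, and $s_n=u_n+\nu(u_n-u_{n-1})$ if $n$ is odd.
>
> *Step 2.* Put $p_n=(I+\zeta_nB)^{-1}(I-\zeta_nA)s_n$ and $r_n=s_n-p_n-\zeta_n(As_n-Ap_n)$. If $r_n=0$, stop.
>
> *Step 3.* Put $\delta_n=\langle s_n-p_n,r_n\rangle/\|r_n\|^2$ and $u_{n+1}=s_n-\alpha\chi\delta_nr_n$. Define $\zeta_{n+1}$ by (2).

**Remark 3.1.** We have merged the last two steps of [1]. Since $r_n\in\zeta_n(A+B)p_n$, a run that stops has found $p_n\in\Omega$. All convergence statements below concern runs that do not stop.

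**Remark 3.2.** Put $e_n:=s_n-p_n$ and $g_n:=\delta_nr_n$, so that $g_n$ is the orthogonal projection of $e_n$ onto $\mathbb Rr_n$. As in [16], alternated inertia can be absorbed into the relaxation. With $\lambda:=\alpha\chi$,

$$s_{n+1}=s_n-\lambda_ng_n,\qquad \lambda_n:=\begin{cases}\lambda,&n\text{ odd},\\(1+\nu)\lambda,&n\text{ even}.\end{cases} \tag{5}$$

We have $\lambda\le\lambda_n<2$, and $u_{n+1}$ lies on the segment $[s_n,s_{n+1}]$. Hence it suffices to prove convergence of $\{s_n\}$.

Call an index $n$ *regular* if $\zeta_n\|As_n-Ap_n\|\le\sqrt\psi\,\|e_n\|$, and *irregular* otherwise. Let $\mathcal I$ be the set of irregular indices, and put

$$\underline\zeta:=\min\{\zeta_1,\psi/L\},\qquad \mu:=(1-\psi)\min_n\lambda_n(2-\lambda_n)\in(0,1),\qquad \gamma:=10^{-4}\mu^4 .$$

Conditions (C1)–(C3) are assumed in the next three lemmas.

**Lemma 3.1.** *Let $C_1:=\max\{1,1/\underline\zeta\}$.*

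(i) *$\|s_{n+1}-s_n\|\le2\|e_n\|$ and $\|s_{n+1}-p_n\|\le\|e_n\|$.*

(ii) *$\underline\zeta\le\zeta_n\le\max\{1,\zeta_1\}Z_n$ and $\zeta_{n+1}\le(\xi_n+\tau_n)^{C_1}\zeta_n$. For $m\le n$,*

$$\#(\mathcal I\cap[m,n])\le\frac{2}{\log(1/\psi)}\Big(\log\frac{\zeta_m}{\underline\zeta}+C_1\sum_{k=m}^n\log(\xi_k+\tau_k)\Big). \tag{6}$$

(iii) *If $\zeta_{n+1}\le2\zeta_n$, then $\zeta_{n+1}\|r_n\|/\zeta_n\le3\|e_n\|$ and $\|e_{n+1}\|\le(5+L\zeta_{n+1})\|e_n\|$.*

*Proof.* (i) We have $\|g_n\|\le\|e_n\|$ and $\|e_n-\lambda_ng_n\|^2=\|e_n\|^2-\lambda_n(2-\lambda_n)\|g_n\|^2$.

(ii) The bounds on $\zeta_n$ follow from (2) by induction. By Bernoulli's inequality,

$$\zeta_{n+1}/\zeta_n\le1+C_1(\xi_n-1+\tau_n)\le(\xi_n+\tau_n)^{C_1}.$$

If $n\in\mathcal I$, then (2) gives $\zeta_{n+1}/\zeta_n\le\sqrt\psi$. Multiplying these estimates over $[m,n]$ yields (6).

(iii) Put $v=r_n/\zeta_n$. By (2),

$$\zeta_{n+1}\|v\|\le2\|e_n\|+\zeta_{n+1}\|As_n-Ap_n\|\le3\|e_n\|.$$

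Since $v\in(A+B)p_n$, we have $p_n=(I+\zeta_{n+1}B)^{-1}(p_n-\zeta_{n+1}Ap_n+\zeta_{n+1}v)$. The resolvent is nonexpansive, so

$$\|p_{n+1}-p_n\|\le(1+L\zeta_{n+1})\|s_{n+1}-p_n\|+3\|e_n\|.$$

Now use (i) and the triangle inequality. □

**Lemma 3.2.** *If $n$ is regular, then $\frac12\le\delta_n\le\frac2\mu$, and for all $y,h\in\mathcal H$,*

$$\|s_{n+1}-y\|^2\le\|s_n-y-h\|^2-\mu\|e_n\|^2+2\langle h,e_n\rangle-2\langle\lambda_ng_n-h,p_n-y\rangle. \tag{7}$$

*In particular,*

$$\|s_{n+1}-p\|^2\le\|s_n-p\|^2-\mu\|e_n\|^2,\qquad\forall p\in\Omega. \tag{8}$$

*Proof.* Regularity means $\|e_n-r_n\|\le\sqrt\psi\|e_n\|$. Squaring gives $\delta_n\ge\frac12$. Moreover,

$$\delta_n\le\|e_n\|/\|r_n\|\le(1-\sqrt\psi)^{-1}\le2/\mu .$$

Since $\|e_n-g_n\|\le\|e_n-r_n\|$, we also have $\|g_n\|^2\ge(1-\psi)\|e_n\|^2$.

Write $s_{n+1}-y=(s_n-y-h)-(\lambda_ng_n-h)$ and $s_n-y-h=(p_n-y)+e_n-h$. Using $\langle g_n,e_n\rangle=\|g_n\|^2$, we obtain

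$$\begin{aligned}\|s_{n+1}-y\|^2={}&\|s_n-y-h\|^2-\lambda_n(2-\lambda_n)\|g_n\|^2+2\langle h,e_n\rangle-\|h\|^2\\&-2\langle\lambda_ng_n-h,p_n-y\rangle .\end{aligned}$$

This implies (7). For (8), take $y=p$ and $h=0$, and use the monotonicity of $A+B$. □

The next lemma is the main estimate. Its essential feature is that irregular steps enter additively and do not affect the exponent. The proof compares the iterates with an exact proximal sequence, in the spirit of Kobayashi [17], and uses the decrease of proximal residuals from Brézis and Lions [18]. The passage from tail sums to the last term is related to the argument of Shamir and Zhang [19].

**Lemma 3.3.** *Suppose that $\zeta_k\le2\zeta_j$ whenever $m\le j\le k\le n$, and put $S(m,n):=\sum_{k\in\mathcal I\cap[m,n]}\|e_k\|$. Then, for every $p\in\Omega$,*

$$\sqrt\mu\,\|e_n\|\le\Big(\frac2{n-m+2}\Big)^{\gamma}\|s_m-p\|+9S(m,n).$$

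*Proof.* Write $S=S(m,n)$ and fix $j$ with $m\le j<n$. We define points $y_k$ and vectors $v_k\in(A+B)y_k$ for $j<k\le n+1$, starting from $y_{j+1}=p_j$ and $v_{j+1}=r_j/\zeta_j$. If $k$ is irregular, put $(y_{k+1},v_{k+1})=(y_k,v_k)$. If $k$ is regular, use the resolvent of $A+B$ to solve

$$y_k=y_{k+1}+h_k,\qquad h_k=\lambda_k\delta_k\zeta_kv_{k+1}.$$

In the regular case, monotonicity gives $\langle v_k-v_{k+1},v_{k+1}\rangle\ge0$. Thus $\|v_k\|$ is nonincreasing, and Lemmas 3.1(iii) and 3.2 give

$$\|h_k\|\le\frac4\mu\cdot2\zeta_{j+1}\|v_{j+1}\|\le\frac{24}\mu\|e_j\|.$$

Put $C_2=1152\mu^{-3}$ and

$$X_k:=\Big(\|s_k-y_k\|^2+\frac\mu2\sum_{i=j}^{k-1}\|e_i\|^2\Big)^{1/2}.$$

For regular $k$, apply (7) with $y=y_{k+1}$ and $h=h_k$. The last inner product in (7) is nonnegative, since $\lambda_kg_k-h_k=\lambda_k\delta_k\zeta_k(r_k/\zeta_k-v_{k+1})$. Also $2\langle h_k,e_k\rangle\le\frac\mu2\|e_k\|^2+\frac2\mu\|h_k\|^2$. Hence

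$$X_{k+1}^2\le X_k^2+C_2\|e_j\|^2 .$$

For irregular $k$, Lemma 3.1(i) and Minkowski's inequality give $X_{k+1}\le X_k+3\|e_k\|$. Lemma 3.1(i) also gives $X_{j+1}^2\le C_2\|e_j\|^2$. Since $\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b$ for $a,b,c\ge0$, induction yields

$$X_{n+1}\le\sqrt{C_2(n-j+1)}\,\|e_j\|+3S .$$

As $4C_2/\mu\le1/(2\gamma)$, it follows that

$$D_j:=\sum_{i=j}^n\|e_i\|^2-\frac{36}\mu S^2\le\frac{n-j+1}{2\gamma}\|e_j\|^2 .$$

Define $D_n$ by the same formula. Since $\|e_j\|^2=D_j-D_{j+1}$, we have $D_{j+1}\le(1-\frac{2\gamma}{n-j+1})D_j$ for $m\le j<n$. Iterating and using $\sum_{l=2}^{n-m+1}1/l\ge\log\frac{n-m+2}2$, we find

$$\|e_n\|^2\le\Big(\frac2{n-m+2}\Big)^{2\gamma}\sum_{i=m}^n\|e_i\|^2+\frac{36}\mu S^2. \tag{9}$$

Finally, by (8), the quantity $(\|s_k-p\|^2+\mu\sum_{i=m}^{k-1}\|e_i\|^2)^{1/2}$ does not increase at a regular step. At an irregular step it increases by at most $3\|e_k\|$. Therefore

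$$\Big(\mu\sum_{i=m}^n\|e_i\|^2\Big)^{1/2}\le\|s_m-p\|+3S.$$

Together with (9), this proves the lemma. □

**Theorem 3.1** (Weak convergence). *Assume (C1)–(C4) and*

$$\Lambda<\frac\gamma4\log\frac1\psi .$$

*Then $\{u_n\}$ converges weakly to a point of $\Omega$, and $\|s_n-p_n\|=O(n^{-\epsilon})$ for some $\epsilon>0$.*

*Proof.* Since $\Lambda<\infty$, we have $Z_n=n^{o(1)}$. By (4), $Z_{n+1}$ dominates both $\prod_{k\le n}\xi_k$ and $\sum_{k\le n}\tau_k$. Hence

$$\sum_{k=1}^n\log(\xi_k+\tau_k)\le\log Z_{n+1}+Z_{n+1}=n^{o(1)}. \tag{10}$$

By (C4), this gives $\log(\xi_n+\tau_n)\le n^{-1+o(1)}$. The sum of $\log(\xi_k+\tau_k)$ over the window $[n-\lfloor\sqrt n\rfloor,n]$ therefore tends to zero. By Lemma 3.1(ii), for large $n$ we have $\zeta_k\le2\zeta_j$ for all $j\le k$ in this window. By (6), the number $K_n$ of irregular indices in it satisfies

$$K_n\le\frac{2\log Z_n}{\log(1/\psi)}+O(1).$$

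Consequently the window contains a block $[m,m']$ of regular indices with $m'-m\ge n^{1/2-o(1)}$.

Fix $p\in\Omega$ and put $R_n=\max_{k\le n}\|s_k-p\|$. For $m'\le k\le n$, define

$$T_k:=\Big(\frac2{m'-m+2}\Big)^\gamma R_n+9S(m,k).$$

Lemma 3.3 gives $\sqrt\mu\|e_k\|\le T_k$. Since $S(m,m')=0$, we have $T_{m'}\le n^{-\gamma/2+o(1)}R_n$. If $k>m'$ is regular, then $T_k=T_{k-1}$. If it is irregular, Lemma 3.1(iii) gives

$$T_k=T_{k-1}+9\|e_k\|\le\Big(1+\frac{9(5+L\zeta_k)}{\sqrt\mu}\Big)T_{k-1}\le C_3Z_nT_{k-1},$$

with $C_3$ independent of $k$ and $n$. Therefore

$$\sqrt\mu\|e_n\|\le(C_3Z_n)^{K_n}T_{m'}\le n^{\frac{2\Lambda}{\log(1/\psi)}-\frac\gamma2+o(1)}R_n .$$

By the assumption on $\Lambda$, there is $\epsilon>0$ such that $\|e_n\|\le n^{-\epsilon}R_n$ for all large $n$.

By (6) and (10), $\#(\mathcal I\cap[1,n])\le n^{o(1)}$. Summing over dyadic intervals gives $\sum_{n\in\mathcal I}n^{-\epsilon}<\infty$. Now $R_{n+1}=R_n$ for regular $n$, and $R_{n+1}\le(1+2n^{-\epsilon})R_n$ for large $n\in\mathcal I$. Thus $\{R_n\}$ is bounded, and

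$$\|e_n\|=O(n^{-\epsilon}),\qquad\sum_{n\in\mathcal I}\|e_n\|<\infty .$$

By (8) and Lemma 3.1(i), the distance from $s_n$ to any given point of $\Omega$ has summable increases, so it converges. Moreover $r_n/\zeta_n\in(A+B)p_n$ and

$$\|r_n\|/\zeta_n\le(1/\underline\zeta+L)\|e_n\|\to0.$$

By Lemma 2.1, every weak sequential cluster point of $\{s_n\}$ lies in $\Omega$. Lemma 2.2 and Remark 3.2 complete the proof. □

When $B$ is strongly monotone, the damage done by one irregular step is bounded independently of $\zeta_n$. Much faster growth is then allowed.

**Theorem 3.2** (Linear convergence). *Assume (C2) and (C3), let $B$ be $\sigma$-strongly monotone, and suppose that*

$$\frac1n\sum_{k=1}^n\log(\xi_k+\tau_k)\to0 .$$

*Then $\{u_n\}$ converges $R$-linearly to the unique solution $p$ of (1).*

*Proof.* Strong monotonicity gives $\langle r_n,p_n-p\rangle\ge\sigma\zeta_n\|p_n-p\|^2$. For regular $n$, we use (7) with $y=p$ and $h=0$, together with $\delta_n\ge\frac12$, to obtain

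$$\|s_{n+1}-p\|^2\le\|s_n-p\|^2-\mu\|e_n\|^2-\lambda\sigma\underline\zeta\|p_n-p\|^2\le\rho^2\|s_n-p\|^2,$$

where $\rho:=(1-\frac12\min\{\mu,\lambda\sigma\underline\zeta\})^{1/2}\in(0,1)$.

For arbitrary $n$, Lemma 2.1 gives

$$\|p_n-p\|\le\frac{1+\zeta_nL}{1+\zeta_n\sigma}\|s_n-p\|\le\max\{1,L/\sigma\}\|s_n-p\|.$$

Hence $\|s_{n+1}-p\|\le(3+2\max\{1,L/\sigma\})\|s_n-p\|$ by Lemma 3.1(i). By (6), only $o(n)$ of the first $n$ indices are irregular. Therefore $\limsup_n\|s_n-p\|^{1/n}\le\rho$, and Remark 3.2 applies. □

## 4. Counterexamples

For $c>0$, replacing $(A,B,\zeta_1,\{\tau_n\})$ by $(A/c,B/c,c\zeta_1,\{c\tau_n\})$ leaves the iterates $u_n$ unchanged. It changes $Z_n$ by a bounded factor, and so preserves $\Lambda$. We may therefore normalize $\zeta_1$ in both constructions.

### 4.1. Unbounded iterates

In this subsection we take $\zeta_1=2$ and assume (C3) together with

- **(C5)** $\xi_n\to1$, $\{\tau_n\}$ is bounded, and $\Lambda>4\log(1/\psi)$.

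Then $Z_n\to\infty$ and $Z_{n+1}/Z_n\to1$.

The orbit that we construct repeats three phases. It first drifts slowly in the third coordinate while the step size grows freely. The first coordinate then increases rapidly in modulus. Finally, a single step returns that coordinate almost to zero.

Fix $\kappa\ge2$ and $\varepsilon\in(0,\frac12)$ such that

$$(1-2\varepsilon)\Lambda>4\ell,\qquad\text{where }\ \omega:=\frac{\psi\kappa}{\sqrt{1+\kappa^2}},\quad\ell:=\log\frac1\omega. \tag{11}$$

Fix $\eta>0$ so small that

$$8\eta\le\lambda,\qquad\frac{\lambda(1-\eta)}\psi>\lambda+3\eta,\qquad5\eta\le|\lambda-1|\ \text{ if }\lambda\neq1. \tag{12}$$

With $H(t)=\min\{t^+,1\}$, define operators on $\mathbb R^3$ by

$$\begin{aligned}A(x,y,z)&=H(x+\kappa y)\,(1,\kappa,0)+H(-x+\kappa y)\,(-1,\kappa,0),\\ B(x,y,z)&=(\Phi(x),0,\Psi(z)).\end{aligned}$$

Here $\Phi$ and $\Psi$ are nondecreasing Lipschitz functions to be chosen, and $\Phi$ is odd. Both operators are Lipschitz continuous gradients of convex functions.

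For $t\in\mathbb R$, consider the following recursion, started from $x_1=t$, $z_1=0$, $\zeta_1=2$:

$$\begin{gathered}a_n=H(x_n)-H(-x_n),\\ q_n+\zeta_n\phi_n=x_n-\zeta_na_n,\quad\phi_n=\Phi(q_n),\qquad\pi_n+\zeta_n\beta_n=z_n,\quad\beta_n=\Psi(\pi_n),\\ \delta_n=1+\frac{a_n\phi_n}{\phi_n^2+\beta_n^2},\qquad(x_{n+1},z_{n+1})=(x_n,z_n)-\lambda_n\zeta_n\delta_n(\phi_n,\beta_n),\\ \zeta_{n+1}=\min\left\{\psi\zeta_n\frac{\sqrt{(a_n+\phi_n)^2+\kappa^2a_n^2+\beta_n^2}}{\sqrt{1+\kappa^2}\,|a_n|},\ \xi_n\zeta_n+\tau_n\right\}.\end{gathered} \tag{13}$$

The second line determines $q_n$ and $\pi_n$ uniquely. If $\Psi>0$, all these quantities are defined and depend continuously on $t$. We always have

$$\zeta_{n+1}\ge\omega\zeta_n,\qquad\zeta_n\le2Z_n. \tag{14}$$

If $x_n=0$, then $\delta_n=1$ and $x_{n+1}=0$.

Suppose instead that $\zeta_n>1$ and $x:=|x_n|\in(0,1]$, and put $f=|\phi_n|$. Then $q_n$ and $x_n$ have opposite signs, and (13) gives

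$$\zeta_n(x-f)=x+|q_n|,\qquad f<x,\qquad\delta_n=1-\frac{xf}{f^2+\beta_n^2}, \tag{15}$$

$$\operatorname{sgn}(x_n)\,x_{n+1}=x+\lambda_n\zeta_n\delta_nf=x-\lambda_n(x+|q_n|)+\frac{\lambda_n\zeta_nx\beta_n^2}{f^2+\beta_n^2}. \tag{16}$$

**Lemma 4.1.** *Suppose that a solution of (13) satisfies $\beta_n>0$, $\zeta_n>1$ and $|x_n|<3\zeta_n$ for all $n$. Then Algorithm 3.1 with $u_0=u_1=(t,0,0)$ never stops, and $s_n=(x_n,0,z_n)$ for all $n$.*

*Proof.* If $s_n=(x_n,0,z_n)$, then $As_n=(a_n,\kappa|a_n|,0)$ and $p_n=(q_n,-\kappa\zeta_n|a_n|,\pi_n)$. Since

$$|q_n|\le|x_n-\zeta_na_n|\le2\zeta_n|a_n|\le\kappa^2\zeta_n|a_n|,$$

we have $Ap_n=0$. Thus $e_n=\zeta_n(a_n+\phi_n,\kappa|a_n|,\beta_n)$ and $r_n=\zeta_n(\phi_n,0,\beta_n)\ne0$. Substitution in (2) and (5) gives (13). □

We construct $\Phi$, $\Psi$ and $t$ by successive approximation. Call a pair $(\Phi,\Psi)$ *admissible* if:

- $\Phi$ is odd, nondecreasing and $2$-Lipschitz, equals $\eta$ on $[1,\infty)$, and satisfies $c_\Phi q\le\Phi(q)\le\eta q$ on $[0,1]$ for some $c_\Phi>0$;
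- $\Psi$ is nondecreasing and $1$-Lipschitz, with $\inf\Psi>0$ and $\Psi\le1$.

A *stage of order $k$* consists of an admissible pair, a compact interval $J$, an index $n_0$ and a number $w$. With $d=2^{-k}$, the recursion (13) is required to have the following properties for all $t\in J$:

- **(a)** $\zeta_n>1$ for $n\le n_0$, and $|x_n|<3\zeta_n$, $q_n\neq0$, $\pi_n>w$ for $n<n_0$;
- **(b)** $|z_{n_0}-w|<d$ and $\Psi(w)\le d$;
- **(c)** $\max_{n\le n_0}|x_n|>k-1$.

We also require that

- **(d)** the function $t\mapsto x_{n_0}$ has a zero in $J$ but does not vanish identically on $J$.

**Lemma 4.2.** *Given a stage $(\Phi,\Psi,J,n_0,w)$ of order $k$, there is a stage $(\hat\Phi,\hat\Psi,\hat J,\hat n_0,\hat w)$ of order $k+1$ such that*

$$|\hat\Phi|\le|\Phi|,\qquad\hat\Psi\le\Psi,\qquad\hat J\subset J,\qquad\hat n_0>n_0,\qquad\hat w\ge w-4d.$$

*For $t\in J$, the steps $n<n_0$ of (13) are the same for the two pairs.*

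*Proof.* **Step 1: The new functions.** By (a) and compactness, there is $h\in(0,\frac12]$ such that $|q_n|\ge2h$ for all $t\in J$ and $n<n_0$. Put $z^*=w-d$.

Let $N\to\infty$ along a sequence on which $(\log Z_N)^2/\log N\to\Lambda$. All assertions below are for large $N$ in this sequence. All asymptotic estimates are uniform in $t$, with constants that may depend on the given stage. Put

$$Z=Z_N,\qquad W=Z^{1/2-\varepsilon},\qquad b=\frac1{NZ^{D}},\qquad D=4+\frac1{2\ell}\log\frac2{\eta\omega}.$$

Choose an integer $m$ such that $|m-\frac{\log Z}{2\ell}|\le1$ and $M:=N+m$ is even. Define

$$\hat\Phi(q)=\min\{\Phi(q),\,q/W+(q-h)^+\}\quad(q\ge0),\qquad\hat\Psi(z)=\min\{\Psi(z),\,b+(z-z^*)^+\},$$

and extend $\hat\Phi$ as an odd function.

The new pair is admissible. We have $\hat\Phi(q)\ge q/W$ on $[0,1]$, with equality on $[0,h]$. Likewise $\hat\Psi\ge b$, with equality on $(-\infty,z^*]$. Moreover $\hat\Phi=\Phi$ on $[2h,\infty)$. We also have $\hat\Psi=\Psi$ on $[w,\infty)$, because there $\Psi(z)\le d+z-w=z-z^*$. Hence the steps $n<n_0$ are unchanged. From now on, (13) refers to the new pair and $t\in J$.

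**Step 2: Free growth.** Put

$$c=\frac{\psi}{\sqrt{1+\kappa^2}\,\sup_n(\xi_n+\tau_n)}<\frac12 ,$$

and suppose that

$$|x_n|\le cb\qquad(n_0\le n\le N). \tag{17}$$

Since $\beta_n\ge b$, induction using (13), (15) and (16) gives, for these $n$,

$$\zeta_{n+1}=\xi_n\zeta_n+\tau_n>1,\qquad\tfrac12\le\delta_n\le1,\qquad|x_{n+1}|\ge|x_n|,\qquad z_{n+1}<z_n. \tag{18}$$

In particular $\zeta_N\ge Z/Z_{n_0}$. By (14) and $Z_{n+1}/Z_n\to1$, there is $c_1>0$ such that

$$c_1\sqrt Z\le\zeta_n\le Z^{1+o(1)}\qquad(N\le n\le M+2). \tag{19}$$

Thus $\zeta_n/W\to\infty$ in this range.

We next locate $z_N$. Let $n_0\le n<N$ and suppose that $z_n>z^*$. Then $z_n-z^*<2d\le2$. At least one of $z_n-\pi_n$ and $\pi_n-z^*$ is at least $(z_n-z^*)/2$, and in either case

$$\zeta_n\beta_n\ge\tfrac12(\inf\Psi)(z_n-z^*).$$

Also $\zeta_n\beta_n\ge b$. So, while it is positive, $z_n-z^*$ decreases at each step both by a fixed factor and by at least $\lambda b/2$. It becomes nonpositive within $O(\log(1/b))=o(N)$ steps. Hence $z_N\le z^*$ and $\beta_N=b$.

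On the other hand, distinguishing $\pi_n\le z^*$ from $\pi_n>z^*$ gives

$$z_n-\pi_n=\zeta_n\beta_n\le(z_n-z^*)^++\zeta_nb.$$

Since $0<\lambda_n\delta_n<2$, it follows that $|z_{n+1}-z^*|\le|z_n-z^*|+2\zeta_nb$. It also follows that $\pi_n\ge\min\{z_n,z^*\}-\zeta_nb$. Using $NZb\to0$, and (a) for $n<n_0$, we conclude that

$$z^*-2d-o(1)\le z_N\le z^*,\qquad\pi_n\ge z_N-o(1)\quad(n<N). \tag{20}$$

**Step 3: Amplification.** Suppose that (17) holds and also that

$$|x_n|\le1\qquad(N\le n\le M). \tag{21}$$

Let $N\le n\le M$ and $x_n\ne0$, and use the notation of (15). Either $f=\eta$ or $|q_n|\le Wf$. In the second case, (15) gives $x-f\le(1+W)x/\zeta_n$, so $f\ge x/2$. In both cases $f\ge\eta x$. Hence

$$1-1/\eta\le\delta_n\le1,$$

and this is also true when $x_n=0$.

If $\beta_{n+1}>\beta_n$, then $\pi_{n+1}>\pi_n$, and so

$$\zeta_{n+1}\beta_{n+1}<z_{n+1}-\pi_n=(1-\lambda_n\delta_n)\zeta_n\beta_n.$$

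By (14) and the choice of $D$, we obtain

$$\beta_{n+1}\le\frac2{\eta\omega}\beta_n\quad(N\le n\le M),\qquad\beta_n=O(Z^{-4})\quad(N\le n\le M+1). \tag{22}$$

Together with (19), this implies

$$z_n=z_N+o(1),\qquad\pi_n=z_N+o(1)\qquad(N\le n\le M+1). \tag{23}$$

We need two lower bounds for $|q_n|$. Since $f\le\eta|q_n|$, (15) gives

$$|q_n|\ge\frac{(\zeta_n-1)x}{1+\eta\zeta_n}\ge\frac x{2\eta}.$$

If $|q_n|\le h$, then $|q_n|=Wf\ge Wx/2$. Thus we also have $|q_n|\ge\min\{Wx/2,h\}$.

If $x\ge Z^{2/3}\beta_n$, the last term in (16) is at most $2\eta^{-2}Z^{-1/3+o(1)}x\le x$. Using $8\eta\le\lambda$, we conclude that $|x_n|\ge Z^{2/3}\beta_n$ implies

$$|x_{n+1}|\ge\lambda|q_n|-2|x_n|\ge\frac\lambda2|q_n|\ge\max\Big\{2|x_n|,\ \min\Big\{\frac{\lambda W}4|x_n|,\frac{\lambda h}2\Big\}\Big\}. \tag{24}$$

We claim that (17), (21) and $|x_N|=cb$ cannot all hold. Suppose that they do. By (16), (18) and (22),

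$$|x_{N+1}|\ge\tfrac12\lambda\eta c\,\zeta_Nb\ge Z^{2/3}\beta_{N+1}\ge b .$$

The inequality $|x_n|\ge Z^{2/3}\beta_n$ then persists up to $n=M$. Indeed, by (24), each step either multiplies $|x_n|$ by at least $\lambda W/4$ or produces a modulus of at least $\lambda h/2$. The first estimate in (22) handles the first case, and the second estimate handles the other.

Fix $j_0$ with $2^{j_0}\lambda h/2>1$. By (11),

$$(m-1-j_0)\log\frac{\lambda W}4=\Big(\frac{1-2\varepsilon}{4\ell}+o(1)\Big)(\log Z)^2\ge\log N+D\log Z=\log\frac1b .$$

Hence (24) gives $|x_{M-j_0}|\ge\lambda h/2$, and then $|x_M|>1$. This contradicts (21) and proves the claim.

**Step 4: Return to zero.** By (d), there are $t_0,t_1\in J$ with $x_{n_0}(t_0)=0$ and $x_{n_0}(t_1)\ne0$. For large $N$ we have $|x_{n_0}(t_1)|>cb$. Move $t$ from $t_0$ toward $t_1$, and let $t'$ be the first value at which $\max_{n_0\le n\le N}|x_n|=cb$. By (18), $|x_N(t')|=cb$. By the claim, (21) fails at $t'$.

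Let $t''$ be the first value at which $\max_{N\le n\le M}|x_n|=1$. It precedes $t'$, so (17) and (21) hold between $t_0$ and $t''$. By (24), the maximum at $t''$ is attained at $n=M$.

At $t''$ we therefore have $|q_M|\ge1$, $|\phi_M|=\eta$ and $|q_M|=(1-\eta)\zeta_M-1$. From (24) and (13),

$$|x_{M+1}|\ge\lambda(1-\eta)\zeta_M-4,\qquad\zeta_{M+1}\le\psi\zeta_M .$$

The continuous function $X(t):=|x_{M+1}|/\zeta_{M+1}$ thus satisfies $X(t_0)=0$ and, by (12), $X(t'')>\lambda+3\eta$. Choose an interval $J'$ between $t_0$ and $t''$ on which $|X-\lambda|\le3\eta$, with the values $\lambda-3\eta$ and $\lambda+3\eta$ at its endpoints.

On $J'$, the number $x_{M+1}$ has constant sign and modulus greater than one. By symmetry, suppose that it is positive. Omit the index $M+1$ from $\zeta,q,\phi,\beta$. Since $\lambda_{M+1}=\lambda$, (13) reads

$$\frac q\zeta+\phi=X-1,\qquad\frac{x_{M+2}}\zeta=X-\lambda-\lambda\phi+\frac{\lambda\beta^2}{\phi^2+\beta^2}. \tag{25}$$

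Wherever $|X-1|\ge2\eta$, we have $|q|\ge\eta\zeta\ge1$ and hence $|\phi|=\eta$. By (12), this applies at both endpoints of $J'$, and on all of $J'$ if $\lambda\neq1$. Since $|\lambda\phi|<2\eta$ and $\beta\to0$, the values of $x_{M+2}$ at the two endpoints have opposite signs. Let $t^*$ be the smallest zero of $x_{M+2}$ in $J'$.

At $t^*$ we have $|\phi|\ge\beta^{2/3}$. This is clear if $\lambda\ne1$. If $\lambda=1$, then (25) gives $|q|(\phi^2+\beta^2)=\zeta\beta^2$. If $|\phi|<\beta^{2/3}$ held, then $|\phi|<\eta$ and $|q|\le W|\phi|$. This would give $\zeta\le2W$, contrary to (19).

Since $x_{M+2}=0$, it follows from (13), (19) and (22) that

$$|z_{M+2}-z_{M+1}|=|x_{M+1}|\frac{\beta}{|\phi|}\le3\zeta\beta^{1/3}=o(1). \tag{26}$$

**Step 5: The new stage.** Put $\hat n_0=M+2$ and $\hat w=z_N(t^*)-d/4$. By (20), $\hat w\ge w-4d$ and $\hat\Psi(\hat w)=b\le d/2$.

We check (a)–(c) at $t^*$. The bounds on $\zeta_n$ and $|x_n|$ follow from the given stage, (17)–(19), (21) and $X<3$. For $n_0\le n\le M$ we have $x_n\ne0$, because $x_{M+1}\neq0$, and therefore $q_n\neq0$. Also $q_{M+1}\ne0$, since $\phi_{M+1}\neq0$. The conditions $\pi_n>\hat w$ and $|z_{\hat n_0}-\hat w|<d/2$ follow from (20), (23) and (26). Finally, $|x_{M+1}|\ge(\lambda-3\eta)\zeta_{M+1}>k$.

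These finitely many open conditions persist on a compact interval $\hat J\subset J'$ with $t^*$ in its interior. Property (d) holds by the choice of $t^*$. □

**Theorem 4.1** (Divergence). *Assume (C3) and (C5). There are Lipschitz continuous gradients $A,B$ of convex functions on $\mathbb R^3$ with $\Omega\ne\emptyset$, and starting points $u_0=u_1$, such that Algorithm 3.1 generates an unbounded sequence.*

*Proof.* The data $\Phi(q)=\eta(H(q)-H(-q))$, $\Psi\equiv1$, $J=[0,1]$, $n_0=1$ and $w=0$ form a stage of order $0$. Lemma 4.2 produces stages $(\Phi_k,\Psi_k,J_k,n_k,w_k)$ of all orders, with $n_k\to\infty$ and $w_k\ge-8$.

The functions $\Phi_k$ and $\Psi_k$ converge pointwise to nondecreasing Lipschitz functions $\Phi$ and $\Psi$, and $\Phi$ is odd. Since

$$0\le\Psi(-8)\le\Psi_k(w_k)\le2^{-k}\qquad\text{for all }k,$$

the point $(0,0,-8)$ belongs to $\Omega$.

Take $t\in\bigcap_kJ_k$. Step $n$ of (13) is the same for all $k$ with $n_k>n$, so it is also a step for the limit pair. The resulting solution satisfies the hypotheses of Lemma 4.1, and $\sup_n|x_n|=\infty$ by (c). Thus $\{s_n\}$ is unbounded. By Step 1 of the algorithm, so is $\{u_n\}$. □

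### 4.2. Periodic iterates

**Theorem 4.2** (Cycling). *Fix $\zeta_1,\alpha,\chi,\nu,\{\xi_n\},\{\tau_n\}$ as in (C3), and suppose that $\inf_n(\xi_n+\tau_n)>1$. For every $\psi<1$ sufficiently close to $1$, there are a monotone Lipschitz operator $A$ on $\mathbb R^2$, a number $\sigma>0$ and starting points such that Algorithm 3.1 with $B=\sigma I$ neither stops nor converges.*

*Proof.* Normalize $\zeta_1=1$ and put $l_i=1/\lambda_i>\frac12$. We prescribe the first two steps by

$$s_1=(0,0),\quad s_2=(1,0),\quad p_1=(l_1,T),\quad p_2=(1-l_2,1),\quad r_1=(2\epsilon,0),\quad r_2=(\epsilon,0).$$

With $e_i=s_i-p_i$, fix $T>l_1l_2$ so large that $2l_1/\|e_1\|^2<l_2/\|e_2\|^2$. The ratios $\theta_i:=\|e_i-r_i\|/\|e_i\|$ satisfy

$$\theta_1=1+\frac{2l_1\epsilon}{\|e_1\|^2}+O(\epsilon^2),\qquad\theta_2=1-\frac{l_2\epsilon}{\|e_2\|^2}+O(\epsilon^2).$$

Hence every $\psi<1$ close to $1$ equals $\sqrt{\theta_1\theta_2}$ for some small $\epsilon>0$. Put $\zeta_2=\psi/\theta_1<1$, so that $\zeta_2\to1$ as $\epsilon\to0$. Define $A$ at the four points by

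$$As_i=\frac{e_i}{\zeta_i}-\sigma p_i,\qquad Ap_i=\frac{r_i}{\zeta_i}-\sigma p_i\qquad(i=1,2).$$

First let $\sigma=0$ and consider $\langle Ax-Ay,x-y\rangle$. As $\epsilon\to0$, its values for the pairs $(s_i,p_i)$, $(s_1,s_2)$, $(s_1,p_2)$ and $(s_2,p_1)$ tend respectively to the positive numbers

$$\|e_i\|^2,\qquad l_1+l_2,\qquad T+l_1(1-l_2),\qquad T+l_2(1-l_1).$$

For the pair $(p_1,p_2)$ its value is $\epsilon(2-1/\zeta_2)(l_1+l_2-1)$. Thus all six values are positive for small $\epsilon$, and they remain positive if we then choose $\sigma>0$ small.

It follows that $2cA-I$ is nonexpansive on the four points for some $c>0$. By Lemma 2.3, $A$ extends to a monotone Lipschitz operator on $\mathbb R^2$.

Start from $u_0=u_1=s_1$. At $s_i$ with step size $\zeta_i$, the algorithm produces the prescribed $p_i$ and $r_i$. Hence $g_1=(-l_1,0)$ and $g_2=(l_2,0)$, and (5) interchanges $s_1$ and $s_2$.

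The quotient in (2) equals $\psi\zeta_i/\theta_i$, which is $\zeta_2$ for $i=1$ and $1$ for $i=2$. It realizes the minimum in (2), because $\zeta_2<1$ and, for small $\epsilon$,

$$\xi_n\zeta_2+\tau_n\ge\zeta_2\inf_k(\xi_k+\tau_k)\ge1.$$

So $\{s_n\}$ alternates between two distinct points, and $\{u_n\}$ cannot converge. □

### 4.3. The exact growth conditions

**Theorem 4.3.** *Fix $\zeta_1,\alpha,\chi,\nu$ as in (C3), and let $\{\xi_n\}\subset[1,\infty)$ and $\{\tau_n\}\subset[0,\infty)$ be nonincreasing.*

(i) *Algorithm 3.1 stops or converges weakly to a solution for every $\psi\in(0,1)$, every problem satisfying (C1) and (C2), and all starting points if and only if*

$$\log Z_n=o\big(\sqrt{\log n}\big).$$

(ii) *It stops or converges $R$-linearly to the solution for every $\psi\in(0,1)$, every problem satisfying (C2) with $B$ strongly monotone, and all starting points if and only if $\xi_n\to1$ and $\tau_n\to0$.*

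*Proof.* Sufficiency follows from Theorems 3.1 and 3.2.

For necessity in (i), suppose that $\Lambda>0$. If $\xi_n\to1$, then (C5) holds for $\psi$ close to $1$, and Theorem 4.1 applies. Otherwise $\inf_n\xi_n>1$, and Theorem 4.2 applies.

If the condition in (ii) fails, then $\inf_n(\xi_n+\tau_n)>1$, and Theorem 4.2 applies again. □

**Example 4.1.** In the following cases $\Lambda$ is either $0$ or $\infty$. Theorems 3.1 and 4.1 therefore decide them for *each* choice of $\zeta_1,\alpha,\chi,\nu,\psi$ allowed by (C3).

| $\xi_n-1$ | $\tau_n$ | $\Lambda$ | Behavior under (C1) and (C2) |
|---|---|---|---|
| $(n+1)^{-2}$ | $(n+1)^{-1}$ | $0$ | weak convergence |
| $(n+1)^{-1}$ | $(n+1)^{-2}$ | $\infty$ | can be unbounded |
| $0$ | $n^{-r}$, $0\le r<1$ | $\infty$ | can be unbounded |
| $n^{-1}(\log(n+1))^{-r}$, $r>\frac12$ | $0$ | $0$ | weak convergence |
| $n^{-1}(\log(n+1))^{-r}$, $0\le r<\frac12$ | $0$ | $\infty$ | can be unbounded |

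In the first three rows, $Z_n$ has order $\log n$, $n$ and $n^{1-r}$, respectively. In the last two, $\log Z_n$ has order $(\log n)^{1-r}$ if $r<1$, and is $O(\log\log n)$ if $r\ge1$. The first row is the choice (3) from [1], and the second is obtained by interchanging its increments.

## 5. Conclusions

For nonincreasing increments, we determined the exact growth conditions under which the two convergence theorems of Tan and Qin hold for every $\psi\in(0,1)$. The condition is $\log Z_n=o(\sqrt{\log n})$ for weak convergence, and $\xi_n\to1$, $\tau_n\to0$ for linear convergence under strong monotonicity. Both are strictly weaker than summability, and both cover the parameters of the experiments in [1].

For one fixed $\psi$ and nonincreasing increments with $\xi_n\to1$, weak convergence holds when $\Lambda<\frac\gamma4\log(1/\psi)$ and can fail when $\Lambda>4\log(1/\psi)$. We have not decided the range between these two constants.
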